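# THE NUMBER OF SPARSE POLYNOMIAL THRESHOLD FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial threshold gate with $s$ terms is specified by two choices: a set of $s$ monomials and a vector of weights. We determine how many different Boolean functions of $n$ variables these choices produce.

The main result is that the number is $(2^n/s)^{2s}e^{O(s)}$ for all $n\le s\le 2^n$, and is $((e+o(1))2^n/s)^{2s}$ when $n^{13}\le s=o(2^n)$. Thus the classical counting bound is tight, and the choice of monomials contributes as much as the choice of weights. If the monomials must come from an arbitrary affinely spanning set of size $M$, the number is $(M/s)^s(2^n/s)^s e^{O(s)}$ for $n^2\le s\le M/n^2$, whatever the structure of that set.

The main tools are an inequality for the entropy of a threshold function with Gaussian weights, and a method for recovering the monomials of a gate from the spectrum of the function it computes.

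**Key words.** Boolean functions, capacity, entropy, enumeration, harmonic analysis, threshold functions

## 1. Introduction

For $X\in\{1,-1\}^n$ and $\alpha\in\{0,1\}^n$, write $X^\alpha=\prod_i x_i^{\alpha_i}$, and put $N=2^n$. Following Bruck [4], we call $f:\{1,-1\}^n\to\{1,-1\}$ an *$S$-threshold function* if
$$f(X)=\operatorname{sgn}\Big(\sum_{\alpha\in S}w_\alpha X^\alpha\Big)$$
for some real weights for which the sum never vanishes. Let $P(n,s)$ be the number of functions that are $S$-threshold for some $S$ with $|S|\le s$. Polynomially bounded $s$ gives the class $PT_1$ of [4]. How large is this class?

The question is also natural when only some monomials are available, for instance those of low degree. A *dictionary* is a set $\mathcal A\subseteq\{0,1\}^n$, and $M$ denotes its size. Let $P(\mathcal A,s)$ be the corresponding count with $S\subseteq\mathcal A$. We call $\mathcal A$ *spanning* if its affine span over $\mathbb F_2$ is $\{0,1\}^n$. This is only a normalization: multiplying by a monomial and changing variables turns any dictionary into a spanning one, possibly in fewer variables.

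Bruck used the spectrum to show that a given $S$ yields at most $2^{(n+1)|S|}$ functions [4, Theorem 4.3]. By the hyperplane arrangement bound [5], a set of size $s$ yields at most $2\sum_{i<s}\binom{N-1}{i}\le(eN/s)^s$. Summing over $S$ gives
$$P(\mathcal A,s)\le\Big(\frac{eM}{s}\Big)^s\Big(\frac{eN}{s}\Big)^s. \tag{1}$$
This count underlies the classical lower bound on the number of terms needed by a typical Boolean function [14], [15]. It could be wasteful in two ways. The points of the cube are far from general position, and one function can be $S$-threshold for a great many sets $S$.

Earlier lower bounds address the first issue, with $S$ the set of all monomials of degree at most $d$. For $d=1$, Zuev [17] found the leading term of the logarithm, Kahn, Komlós, and Szemerédi [11] reduced the error to $O(n)$, and Xie [16] obtained an asymptotic formula. Baldi and Vershynin [2] found the leading term for every fixed $d$. Anthony [1] found it for all $d$, with small additive errors in wide ranges. These results account for at most half of the exponent in the bound $P(n,s)\le(eN/s)^{2s}$. We know of no earlier lower bound that reaches this exponent when $s$ is much larger than $n$.

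Our main result is that (1) is tight. For an absolute constant $c>0$,
$$P(n,s)\ge(cN/s)^{2s}\qquad(n\le s\le N),$$
and for every spanning dictionary,
$$P(\mathcal A,s)\ge(cM/s)^s(cN/s)^s\qquad(n^2\le s\le M/n^2).$$
For the full dictionary we also find the constant:
$$P(n,s)=\Big((e+o(1))\frac Ns\Big)^{2s}\qquad(n^{13}\le s=o(N)).$$
In particular, for fixed $k\ge1$ there are $2^{(2-o(1))n^{k+1}}$ polynomial threshold functions with at most $n^k$ terms.

In § 2 we bound from below the entropy of a threshold function with Gaussian weights. The bound involves only the angles between pairs of points.

In § 3 we apply it to randomly chosen monomials. This accounts for the factor $(N/s)^s$.

In § 4 we show that the spectrum of the function nearly identifies its monomials. This accounts for the factor $(M/s)^s$ and proves the first two bounds.

In § 5 we obtain the constant $e$ by a geometric argument. In § 6 we draw consequences for typical functions, and we close with open problems.

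Throughout, logarithms are natural, and $c$, $C$, and the constants in $O(\cdot)$ are absolute. Exponent vectors are added modulo 2, and points of the cube are multiplied coordinatewise. The spectrum of a real function $f$ is $\hat f(\alpha)=\mathbb E_X f(X)X^\alpha$. Entropy and mutual information are denoted by $H$ and $I$.

## 2. Entropy of a threshold function with random weights

For each point $X$, let $u_X\in\mathbb R^k$ and $v_X\in\mathbb R^m$ be unit vectors. Let $w$ and $g$ be independent standard Gaussian vectors, fix $0\le\zeta\le1/2$, and put
$$F(X)=\sqrt{1-\zeta}\,\langle w,u_X\rangle+\sqrt\zeta\,\langle g,v_X\rangle,\qquad f=\operatorname{sgn}F. \tag{2}$$
Each $F(X)$ is standard Gaussian. The second summand serves to separate points whose vectors $u_X$ are nearly parallel. For independent uniform points $X,Y$, write
$$\rho=\langle u_X,u_Y\rangle,\qquad \rho'=\langle v_X,v_Y\rangle,\qquad r_t=(1-t)(1-\zeta)\rho+\zeta\rho'.$$

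We use two known facts. The first is Sheppard's formula: standard jointly Gaussian variables $g_1,g_2$ with correlation $r$ satisfy $\mathbb E[\operatorname{sgn}g_1\operatorname{sgn}g_2]=\frac2\pi\arcsin r$.

The second is the identity of Guo, Shamai, and Verdú [7]. Let $w$ be any random vector with finite second moment, let $\xi$ be an independent standard Gaussian vector, and put $\tilde w_\gamma=\sqrt\gamma\,w+\xi$. Then
$$I(w;\tilde w_\Gamma)=\frac12\int_0^\Gamma\mathbb E\big\|w-\mathbb E[w\mid\tilde w_\gamma]\big\|^2d\gamma. \tag{3}$$

**THEOREM 2.1.** *The function $f$ in (2) satisfies*
$$H(f)\ge\frac{1-\zeta}{2}\int_0^1\frac{dt}{K(t)},\qquad K(t)=\mathbb E_{X,Y}\big[\rho\,(\arcsin r_0-\arcsin r_t)\big].$$

The proof measures how much $f$ improves a noisy estimate of $w$, at every noise level. Identities such as (3) are standard for perceptrons with independent random inputs [3]. The statistic $\Psi$ below resembles the correction step of binary iterative hard thresholding [9], [13].

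*Proof.* Fix $\gamma$ and put $t=1/(1+\gamma)$. The error $z=w-\mathbb E[w\mid\tilde w_\gamma]$ is Gaussian with covariance $t$ times the identity, and it is independent of $(\tilde w_\gamma,g)$. Since $f$ is determined by $(w,g)$,
$$H(f)\ge I(f;\tilde w_\Gamma\mid g)=I(w;\tilde w_\Gamma\mid g)-I(w;\tilde w_\Gamma\mid g,f).$$
Apply (3) conditionally to both terms, use the Pythagorean identity for conditional expectations, and let $\Gamma\to\infty$. We obtain
$$H(f)\ge\frac12\int_0^\infty\mathbb E\big\|\mathbb E[z\mid\tilde w_\gamma,g,f]\big\|^2d\gamma. \tag{4}$$

Put $\psi_X=f(X)-\mathbb E[f(X)\mid\tilde w_\gamma,g]$ and $\Psi=\mathbb E_X\,\psi_Xu_X$. The covariance of $\langle z,u_X\rangle$ with $F(X)$ is $t\sqrt{1-\zeta}$. Hence
$$\mathbb E\langle z,\Psi\rangle=\mathbb E\big[\langle z,u_X\rangle f(X)\big]=\sqrt{2/\pi}\;t\sqrt{1-\zeta}.$$

Let $F^*$ be obtained from $F$ by resampling $z$. The correlation of $F(X)$ with $F(Y)$ is $r_0$, and its correlation with $F^*(Y)$ is $r_t$. For fixed $X,Y$, Sheppard's formula therefore gives $\mathbb E\,\psi_X\psi_Y=\frac2\pi(\arcsin r_0-\arcsin r_t)$. Thus $\mathbb E\|\Psi\|^2=\frac2\pi K(t)$.

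The vector $\Psi$ is a function of $(\tilde w_\gamma,g,f)$. By the Cauchy–Schwarz inequality, the integrand in (4) is at least
$$\frac{(\mathbb E\langle z,\Psi\rangle)^2}{\mathbb E\|\Psi\|^2}=\frac{(1-\zeta)t^2}{K(t)}.$$
Substituting $d\gamma=-dt/t^2$ finishes the proof. $\square$

For applications, put $\kappa=(1-\zeta)|\rho|+\zeta|\rho'|$. Let $\omega=(1-\kappa^2)^{-1/2}$ if $\kappa<1$, and $\omega=0$ if $\kappa=1$.

**COROLLARY 2.1.** *Let the vectors $u_X$ depend on a finite random variable $A$ that is independent of $(w,g)$. Suppose that $\mathbb E\rho^2\omega\le b$ and $\Pr[\kappa=1]\le\delta$, both taken over $A,X,Y$. Then*
$$H(f\mid A)\ge\frac1b\log\Big(1+\frac b{5\delta}\Big).$$

*Proof.* We have $|r_\tau|\le\kappa$ for $0\le\tau\le1$. When $\kappa<1$, use the mean value theorem. When $\kappa=1$, use $|\arcsin x-\arcsin y|\le3\sqrt{|x-y|}$. This gives
$$\frac{\mathbb E_AK(t)}{1-\zeta}\le bt+5\delta\sqrt t.$$
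By Theorem 2.1 and Jensen's inequality, $H(f\mid A)\ge\frac12\int_0^1(bt+5\delta\sqrt t)^{-1}dt$. This integral is the stated bound. $\square$

## 3. Random monomials

Let $A=(\alpha_1,\dots,\alpha_k)$ consist of independent uniform elements of $\mathcal A$, and take
$$u_X=k^{-1/2}(X^{\alpha_1},\dots,X^{\alpha_k})$$
in (2). We assume $n\ge3$ and consider two settings.

(i) The dictionary is $\{0,1\}^n$ and $n\le s\le N$. Take $k=s$ and $\zeta=0$.

(ii) The dictionary is spanning and $n^2\le s\le M/n^2$. Fix an affine basis $B\subseteq\mathcal A$, so that $|B|=n+1$. Take
$$k=s-n-1,\qquad \zeta=\frac1{4\sqrt n},\qquad v_X=(n+1)^{-1/2}(X^\beta)_{\beta\in B}.$$

In both settings $k\ge n$, and $F$ has at most $s$ terms, all from $\mathcal A$. Consequently
$$\log P(\mathcal A,s)\ge H(f)=H(f\mid A)+I(f;A). \tag{5}$$

**LEMMA 3.1.** *In both settings,*
$$\Pr[\kappa=1]\le\frac3N,\qquad \mathbb E\omega\le1+\frac Cn,\qquad \mathbb E\rho^2\omega\le\frac1k\Big(1+\frac Cn\Big).$$

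*Proof.* The point $Z=XY$ is uniform, and $\rho=k^{-1}\sum_iZ^{\alpha_i}$. If $Z$ is the all-1 vector, then $\kappa=1$ and $\omega=0$. Also, $\omega\le1+\kappa^2$ whenever $\kappa\le1/2$.

In setting (i), for every other $Z$, the variable $\rho$ is the mean of $k$ independent uniform signs. Hence $\Pr[\kappa=1]\le1/N+2^{1-k}\le3/N$. If $|\rho|<1$, then $|\rho|\le1-2/k$, so $\omega\le\sqrt k$. Since $\Pr[|\rho|>1/2]\le2e^{-k/8}$ for these $Z$,
$$\mathbb E\omega\le1+\frac1k+2\sqrt k\,e^{-k/8},\qquad \mathbb E\rho^2\omega\le\frac1k+\frac3{k^2}+2\sqrt k\,e^{-k/8}.$$
These bounds suffice because $k\ge n$.

In setting (ii), for every other $Z$, the signs $Z^\beta$, $\beta\in B$, are not all equal. Hence $1-\kappa\ge2\zeta/(n+1)$. It follows that $\Pr[\kappa=1]=1/N$ and $\omega\le2n$. Treating $|\rho|\le1/4$ and $|\rho|>1/4$ separately, we get
$$\omega\le1+\frac1{8n}+2\rho^2+512\,n\rho^4. \tag{6}$$
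Expand the powers of $\rho$ and average over $Z$. A sum of the $\alpha_i$ in which some index occurs an odd number of times is zero with probability at most $1/M$. Therefore
$$\mathbb E\rho^2\le\frac1k+\frac1M,\qquad \mathbb E\rho^6\le\mathbb E\rho^4\le\frac3{k^2}+\frac1M.$$
Since $k\ge n^2/2$ and $M\ge n^2k$, the two remaining claims follow from (6). $\square$

**PROPOSITION 3.1.** $H(f\mid A)\ge k\log(N/k)-O(k)$.

*Proof.* Corollary 2.1 gives the lower bound $\frac{k}{1+C/n}\log(1+\frac N{15k})$. The logarithm is $O(n)$, so the denominator $1+C/n$ costs only $O(k)$. $\square$

**Example.** Take $u_X=X/\sqrt n$ and $\zeta=0$. Again $\rho$ is a mean of independent signs, and the same calculation shows that there are at least $(c2^n/n)^n$ linear threshold functions. This recovers the bound of [11] without random matrix estimates.

## 4. Recovering the monomials from the spectrum

We now bound the second term in (5). By Parseval's identity, the numbers $\hat f(\alpha)^2$ form a probability distribution. We show that it usually gives each $\alpha_i$ a mass of order at least $1/k$.

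**LEMMA 4.1.** *For $0<\ell\le1$,*
$$\Pr\Big[|\hat f(\alpha_1)|\le\frac\ell{20\sqrt k}\Big]\le\ell+\frac Cn+\frac{C\sqrt k}{\ell N}.$$

*Proof.* Put $h=\ell\sqrt{(1-\zeta)/k}$. Let $J$ be the fraction of points $X$ with $-h<X^{\alpha_1}F(X)<0$. Its mean $p$ satisfies
$$p\ge\frac{he^{-h^2/2}}{\sqrt{2\pi}}\ge\frac\ell{10\sqrt k}.$$
When $\kappa<1$, the joint density of $F(X)$ and $F(Y)$, given $A,X,Y$, is at most $\omega/2\pi$. By Lemma 3.1,
$$\mathbb EJ^2\le\frac{3p}N+\frac{h^2}{2\pi}\mathbb E\omega\le\frac{3p}N+p^2e^{h^2}\Big(1+\frac Cn\Big).$$
As $h^2\le1/n$, Chebyshev's inequality gives
$$\Pr[J\le p/2]\le\frac Cn+\frac{C\sqrt k}{\ell N}.$$

Now fix all the randomness except $w_1$. The function
$$\phi(w_1)=\hat f(\alpha_1)=\mathbb E_X\operatorname{sgn}\big(X^{\alpha_1}F(X)\big)$$
is nondecreasing, and $\phi(w_1+\ell)-\phi(w_1)\ge2J$. If $|\phi(w_1)|\le p/2$ and $J>p/2$, then $\phi>p/2$ on $[w_1+\ell,\infty)$. The set of such $w_1$ therefore has diameter at most $\ell$, and so has Gaussian measure at most $\ell$. $\square$

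**PROPOSITION 4.1.** $I(f;A)\ge k\log(M/k)-O(k)$.

*Proof.* The numbers $q_f(\alpha)=\frac12(\hat f(\alpha)^2+1/M)$, $\alpha\in\mathcal A$, sum to at most 1. By subadditivity, symmetry, and Gibbs' inequality,
$$H(A\mid f)\le k\,\mathbb E\log\frac1{q_f(\alpha_1)}=k\log(800k)+k\,\mathbb EL,$$
where $L=-\log\big(400k(\hat f(\alpha_1)^2+1/M)\big)$.

We always have $L\le\log M\le n$. If $L>2\lambda\ge0$, then $|\hat f(\alpha_1)|<e^{-\lambda}/(20\sqrt k)$ and $e^{-\lambda}>\sqrt{k/N}$. Lemma 4.1 with $\ell=e^{-\lambda}$ then gives
$$\Pr[L>2\lambda]\le e^{-\lambda}+C/n.$$
Integrating over $0\le\lambda\le n/2$ shows that $\mathbb EL\le C$. Since $H(A)=k\log M$, the proposition follows. $\square$

**THEOREM 4.1.** *There is a constant $c>0$ such that:*

(i) *if $n\le s\le N$, then $P(n,s)\ge(cN/s)^{2s}$;*

(ii) *if $\mathcal A$ is spanning and $n^2\le s\le M/n^2$, then $P(\mathcal A,s)\ge(cM/s)^s(cN/s)^s$.*

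*Proof.* The cases $n\le2$ are absorbed in $c$. Otherwise, (5) and Propositions 3.1 and 4.1 give
$$\log P(\mathcal A,s)\ge k\log(M/k)+k\log(N/k)-O(k).$$
In (i), $k=s$. In (ii), replacing $k$ by $s$ costs at most $2(n+1)\log N=O(s)$. $\square$

## 5. The sharp constant

In this section the dictionary is full. Put
$$\eta=\frac sN+\frac{n^3}s,\qquad \varepsilon=\eta^{1/9},\qquad \Lambda=\log\frac{eN}s,\qquad j=\lceil\varepsilon s\rceil.$$
In the lemmas we assume that $\eta$ is below a sufficiently small constant. Then $n$ is large, $\log(1/\varepsilon)\le\Lambda$, and $\varepsilon s\ge s^{8/9}$.

For a set $S$ of size $s$, let $u_X=s^{-1/2}(X^\alpha)_{\alpha\in S}$. We will construct many $S$-threshold functions, each of which nearly determines $S$.

**DEFINITION.** The set $S$ is *regular* if $|S\cap(S+\beta)|\le12\eta s$ for all $\beta\ne0$, and $|\langle u_X,u_Y\rangle|\le2\sqrt{n/s}$ for all $X\ne Y$.

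At least half of the sets of size $s$ are regular (Proposition A.1). Fix one of them.

**LEMMA 5.1.** *For every matrix $Q$, the variable $u_X^TQu_X$ has mean $\operatorname{tr}Q/s$ and variance at most $12\eta\|Q\|_F^2/s$. In particular, the variance is at most $12\eta$ if $Q$ has operator norm at most 1. Also, for every vector $y$,*
$$\mathbb E_X\langle y,u_X\rangle^4\le13\eta\|y\|^4/s. \tag{7}$$

*Proof.* The coefficient of $X^\beta$ in $u_X^TQu_X$ is $s^{-1}\sum_{\alpha+\alpha'=\beta}Q_{\alpha\alpha'}$. For $\beta\ne0$ this sum has at most $12\eta s$ terms. Apply the Cauchy–Schwarz inequality and Parseval's identity. For (7), take $Q=yy^T$ and use $1/s\le\eta$. $\square$

For a set $T$ of points, let $\Pi_T$ be the orthogonal projection onto $\{u_X:X\in T\}^\perp$.

**DEFINITION.** A set $T$ of $s-2j$ points is *good* if:

1. the vectors $u_X$, $X\in T$, are independent, and their span contains no $u_Y$ with $Y\notin T$;
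2. all but at most $32\varepsilon s$ diagonal entries of $\Pi_T$ are at least $\varepsilon/2$.

**LEMMA 5.2.** *There are at least $\exp((1-C\varepsilon)s\Lambda)$ good sets.*

*Proof.* We first choose $k=s-j$ points one at a time. Let $\Pi$ be the projection for the points chosen so far, and put $p=\operatorname{tr}\Pi/s\ge\varepsilon$. Let $D$ be the diagonal matrix with entries $\Pi_{\alpha\alpha}-p$, and let $V=\|D\|_F^2$. Initially $V=0$. Allow $X$ as the next point if $y=\Pi u_X$ satisfies
$$\|y\|^2\ge\varepsilon/2,\qquad y^TDy\ge-\varepsilon^4,\qquad \sum_\alpha y_\alpha^4\le\varepsilon^5.$$
The first two quantities have means $p$ and $V/s\ge0$, and variances at most $12\eta$. The third has mean at most $13\eta$, by (7). By the inequalities of Chebyshev and Markov, all but a fraction $O(\eta/\varepsilon^8)=O(\varepsilon)$ of the points are allowed.

With $b=y/\|y\|$, the new projection is $\Pi-bb^T$. The new value of $V$ is
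$$V-2b^TDb+\sum_\alpha b_\alpha^4-\frac1s\le V+8\varepsilon^3.$$
At the end $V\le8\varepsilon^3s$, which implies condition 2. We have thus found at least $((1-C\varepsilon)N)^k/k!$ independent sets of size $k$ that satisfy this condition.

Next we use a deletion argument of Anthony [1, Lemma 1]. Suppose that the vector $u_Y$ of a further point is a combination of exactly $m$ of the chosen vectors. The Gram matrix of these $m+1$ vectors is singular, so it is not strictly diagonally dominant. By regularity,
$$m\ge\frac12\sqrt{s/n}\ge\frac n{2\sqrt\eta}\ge\frac n\varepsilon.$$
Delete $j$ of the $k$ points at random. The probability that none of these $m$ points is deleted is at most $(1-j/k)^m\le e^{-n}<1/N$. Hence some deletion removes every further $u_Y$ from the span. The deleted vectors also leave the span, by independence, and the diagonal entries of the projection cannot decrease. The remaining set is therefore good.

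Each good set arises from at most $\binom Nj$ sets of size $k$. Finally, $\log(N^k/k!)\ge k\Lambda-O(\log s)$ and $\log\binom Nj=O(\varepsilon s\Lambda)$. $\square$

We turn good sets into functions by projecting a single vector, as in the study of projections onto chambers [10], [12]. Let $\xi\in\mathbb R^S$ be standard Gaussian. For good $T$, write
$$\xi-\Pi_T\xi=\sum_{X\in T}\lambda_Xu_X,\qquad F_T(X)=\langle\Pi_T\xi,u_X\rangle.$$
Almost surely all $\lambda_X$ are nonzero and the zero set of $F_T$ is exactly $T$. Define
$$f_T(X)=\begin{cases}\operatorname{sgn}F_T(X)&\text{if }X\notin T,\\-\operatorname{sgn}\lambda_X&\text{if }X\in T.\end{cases}$$

**LEMMA 5.3.** *Almost surely, the functions $f_T$ are $S$-threshold and pairwise distinct.*

*Proof.* The vectors indexed by $T$ are independent, so a small perturbation of $\Pi_T\xi$ represents $f_T$.

Consider the cone $\{w:f_T(X)\langle w,u_X\rangle\ge0\text{ for all }X\}$. It contains $\Pi_T\xi$, and each of its elements $w$ satisfies
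$$\langle\xi-\Pi_T\xi,\;w-\Pi_T\xi\rangle=\sum_{X\in T}\lambda_X\langle u_X,w\rangle\le0.$$
So $\Pi_T\xi$ is the point of the cone nearest to $\xi$. Thus $f_T$ and $\xi$ determine $F_T$, and hence its zero set $T$. $\square$

For a Boolean function $f$, let $\operatorname{Spec}f=\{\alpha:|\hat f(\alpha)|\ge\varepsilon/\sqrt s\}$.

**LEMMA 5.4.** *For every good $T$, $\ \mathbb E_\xi\,|S\,\triangle\operatorname{Spec}f_T|=O(\varepsilon s)$.*

*Proof.* Put $p=\operatorname{tr}\Pi_T/s\in[2\varepsilon,3\varepsilon]$, $\sigma_X=\|\Pi_Tu_X\|$, and $\Omega=\{X:\sigma_X^2\ge p/2\}$. Let $\theta(x)=\operatorname{sgn}x-\sqrt{2/\pi}\,x$. Write $f_T=f_1+f_2+f_3$, where
$$f_1=\sqrt{\frac2{\pi p}}\,F_T,\qquad f_2(X)=\begin{cases}\theta(F_T(X)/\sigma_X)&\text{if }X\in\Omega,\\0&\text{otherwise.}\end{cases}$$

*The function $f_1$.* Its spectrum is supported on $S$. For $\alpha\in S$, the coefficient $\hat f_1(\alpha)$ is Gaussian with variance $2(\Pi_T)_{\alpha\alpha}/(\pi ps)$. This variance is at least $1/(3\pi s)$ for all but $32\varepsilon s$ values of $\alpha$. So the expected number of $\alpha\in S$ with $|\hat f_1(\alpha)|<2\varepsilon/\sqrt s$ is $O(\varepsilon s)$.

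*The function $f_2$.* We have
$$\sum_\alpha\hat f_2(\alpha)^4=\mathbb E\,f_2(X_1)f_2(X_2)f_2(X_3)f_2(X_1X_2X_3),$$
where $X_1,X_2,X_3$ are independent and uniform. The four arguments are pairwise independent. For $X,Y\in\Omega$, the correlation of $F_T(X)$ and $F_T(Y)$ is
$$r_{XY}=\langle\Pi_Tu_X/\sigma_X,\,u_Y\rangle/\sigma_Y.$$
Proposition A.2 and (7) give
$$\mathbb E_\xi\sum_\alpha\hat f_2(\alpha)^4\le C\,\mathbb E_{X,Y}\big[r_{XY}^4\,\mathbf 1_{X,Y\in\Omega}\big]\le\frac{C\eta}{\varepsilon^2s}.$$
The expected number of $\alpha$ with $|\hat f_2(\alpha)|\ge\varepsilon/(2\sqrt s)$ is therefore $O(\eta s/\varepsilon^6)$.

*The function $f_3$.* On $\Omega$ it equals $\sqrt{2/\pi}\,F_T(X)(\sigma_X^{-1}-p^{-1/2})$. Outside $\Omega$ we have $\mathbb E_\xi f_3(X)^2\le3$. In both cases
$$\mathbb E_\xi f_3(X)^2\le12(1-\sigma_X^2/p)^2.$$
By Lemma 5.1 and Parseval's identity, $\mathbb E_\xi\sum_\alpha\hat f_3(\alpha)^2=O(\eta/\varepsilon^2)$. The expected number of $\alpha$ with $|\hat f_3(\alpha)|\ge\varepsilon/(2\sqrt s)$ is therefore $O(\eta s/\varepsilon^4)$.

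Every element of $S\,\triangle\operatorname{Spec}f_T$ has been counted in one of these three estimates. Since $\eta=\varepsilon^9$, the lemma follows. $\square$

**THEOREM 5.1.** *For all $1\le s\le N$, with $\eta=s/N+n^3/s$,*
$$(1-C\eta^{1/9})\,2s\log\frac{eN}s\;\le\;\log P(n,s)\;\le\;2s\log\frac{eN}s.$$
*In particular, $P(n,s)=((e+o(1))N/s)^{2s}$ if $n^{13}\le s=o(N)$.*

*Proof.* The upper bound is (1). For large $C$, the lower bound is trivial unless $\eta$ is small.

Let $S$ be regular. By Lemma 5.4, Markov's inequality, and averaging, there is a vector $\xi$ for which Lemma 5.3 holds and at least half of the good sets satisfy $|S\,\triangle\operatorname{Spec}f_T|\le C\varepsilon s$. By Lemma 5.2, the number of pairs $(S,f)$ with $|S|=s$, with $f$ an $S$-threshold function, and with $|S\,\triangle\operatorname{Spec}f|\le C\varepsilon s$ is at least
$$\frac14\binom Ns\exp\big((1-C\varepsilon)s\Lambda\big).$$
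One function $f$ occurs in at most $\sum_{i\le C\varepsilon s}\binom Ni=\exp(O(\varepsilon s\Lambda))$ such pairs. Also $\log\binom Ns\ge s\Lambda-O(s^2/N+\log s)$. This proves the lower bound.

For the last statement, note that $\eta^{1/9}\Lambda\le(s/N)^{1/9}\Lambda+n^{-10/9}(n+1)$, which tends to zero. $\square$

## 6. Typical polynomial threshold functions

The count shows that a typical function with $s$ terms needs almost all of them, and that it needs large weights.

**COROLLARY 6.1.** *Let $n\le s\le N/2$. All but a fraction $2e^{-s}$ of the functions counted by $P(n,s)$ have both of the following properties.*

1. *Every sign representation has at least $s(1-C/\log(N/s))$ terms.*
2. *Every sign representation with at most $s$ terms and integer weights has a weight of absolute value at least $cN/s$.*

*Proof.* Put $U(x)=2x\log(eN/x)$. Theorem 4.1 gives $\log P(n,s)\ge U(s)-O(s)$. By (1) and concavity,
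$$\log P(n,s-i)\le U(s)-2i\log(N/s)\qquad(0\le i<s).$$
This proves the first property for all but a fraction $e^{-s}$ of the functions.

At most $(eN/s)^s(2W+1)^s$ functions have a representation with at most $s$ terms and integer weights bounded by $W$. For $1\le W\le cN/s$ and small $c$, this is at most $e^{-s}P(n,s)$. $\square$

For polynomial $s$, the weights in the second property are exponential. Explicit functions of $PT_1$ that need large weights are known from [6]. The corollary shows that almost all functions in the class need them, whichever $s$ monomials are used.

## 7. Concluding remarks

We determined the number of threshold functions with $s$ terms to within $O(1)$ bits per term for all $s\ge n$, and to within $o(1)$ bits per term for $n^{13}\le s=o(2^n)$. Some upper limit on $s$ is necessary for the second statement, since $(eN/s)^{2s}$ exceeds the total number $2^N$ of Boolean functions already at $s=N/8$.

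These are counting results. They give no lower bound for an explicit function, and they do not settle the conjecture of [4] on circuits of larger depth. For general dictionaries, Theorem 4.1 leaves out the range $s>M/n^2$. We also have not obtained an asymptotic formula for $P(n,s)$ itself. For the class $PT_1$ we expect the following.

**CONJECTURE.** *For fixed $k\ge2$ and $s=n^k$,*
$$P(n,s)=(2+o(1))\binom Ns\binom N{s-1}.$$

## Appendix. Two auxiliary estimates

**PROPOSITION A.1.** *Under the assumptions of § 5, at least half of the sets of size $s$ are regular.*

*Proof.* Choose $S$ uniformly. For $\beta\ne0$, the size of $S\cap(S+\beta)$ is twice the number of pairs $\{\alpha,\alpha+\beta\}$ contained in $S$. The probability that there are at least $m=\lceil6\eta s\rceil$ such pairs is at most
$$\binom{N/2}{m}\Big(\frac sN\Big)^{2m}\le\Big(\frac{es^2}{2Nm}\Big)^m\le4^{-m}\le4^{-n}.$$

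The inner product $\langle u_X,u_Y\rangle$ depends only on $XY$. For $X\ne Y$ it is the mean of $s$ samples, drawn without replacement, from a balanced list of signs. By Hoeffding's inequality [8], such a mean exceeds $\mu$ in absolute value with probability at most $2e^{-s\mu^2/2}$. For $\mu=2\sqrt{n/s}$ this is $2e^{-2n}$.

A union bound over $\beta$ and $XY$ completes the proof. $\square$

**PROPOSITION A.2.** *Let $g_1,\dots,g_4$ be standard jointly Gaussian variables with correlations $r_{ij}$, and let $\theta(x)=\operatorname{sgn}x-\sqrt{2/\pi}\,x$. Then*
$$\Big|\mathbb E\prod_{i=1}^4\theta(g_i)\Big|\le C\sum_{i<j}r_{ij}^4.$$

*Proof.* The expectation is bounded by Hölder's inequality, so we may assume that $|r_{ij}|\le1/4$ for all $i<j$. On this compact set the covariance matrix is positive definite, and the expectation is a smooth function of the $r_{ij}$.

The joint density $\varphi_r$ satisfies $\partial\varphi_r/\partial r_{ij}=\partial^2\varphi_r/\partial x_i\partial x_j$. A partial derivative of the expectation of order at most 3, taken at $r=0$, is therefore a product $\prod_{i=1}^4\int\theta\,\varphi^{(d_i)}$. Here $\varphi$ is the standard Gaussian density and $\sum_id_i\le6$.

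Some $d_i$ is 0 or 1, and $\int\theta\varphi=\int\theta\varphi'=0$. All these derivatives vanish, so Taylor's theorem gives the bound. $\square$
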